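# On the positivity of Metropolis–Hastings algorithms with non-reversible proposals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a continuous, strictly positive proposal density on a connected open subset of $\mathbb R^d$ gives a positive Metropolis–Hastings operator for every target if and only if the proposal is itself reversible and positive. This is a converse to a theorem of Rudolf and Ullrich. For Gaussian proposals with covariance $\sigma^2I$, positivity is nevertheless stable under Lipschitz perturbations of the mean, uniformly in the target and the dimension. In particular, if the potential has an $L$-Lipschitz gradient, then the Metropolis-adjusted Langevin algorithm with step size $h$ has spectrum in $[-5hL,1]$. For $hL\le 1/30$, its $\chi^2$-distance to the target after $n$ steps is at most that of its lazy version after $2n$ steps. We also give strongly log-concave targets on the real line for which this algorithm fails to be positive at every sufficiently small step size. They show that the exponent of $h$ cannot be improved.

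## 1 Introduction

Bayesian computation and high-dimensional integration require samples from distributions that are known only through an unnormalized density $\rho$. A standard way to obtain them is the Metropolis–Hastings algorithm, which turns a proposal kernel into a Markov chain that is reversible with respect to $\rho$. We first recall why the sign of the spectrum of this chain matters.

The Markov operator $M$ of the chain is a self-adjoint contraction on $L_2(\rho)$, and the speed of convergence depends on both ends of its spectrum. Conductance arguments [11, 12] control only the upper end. Thus one either proves that $M$ is *positive*, that is, has non-negative spectrum, or analyzes the *lazy version* $(I+M)/2$ instead.

Rudolf and Ullrich [16] showed that laziness is unnecessary for several samplers, whatever the density $\rho$. Among them is the Metropolis algorithm with a reversible and positive proposal. Related criteria are due to Baxendale [2] and Doucet et al. [8], and such results are used in recent estimates of spectral gaps [1, 10]. All of them need a proposal that is reversible with respect to some reference measure.

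This leaves out the Metropolis-adjusted Langevin algorithm (MALA) [15], which for $\rho=e^{-U}$ proposes from $N(x-h\nabla U(x),2hI)$. Accordingly, the mixing bounds of [5, 6, 9, 18] and the recent convergence bounds of [14] are stated for lazy chains.

We ask which proposals, reversible or not, give a positive chain *for every target*, and how much positivity is lost for the others. There are three results.

1. Among continuous, strictly positive proposal densities on a connected open set, only the reversible and positive ones have this property (Theorem 3.1). Neither continuity nor connectedness can be omitted.
2. Suppose that the proposal is $N(Sx+b(x),\sigma^2I)$, where $S$ is a symmetric positive semidefinite matrix and $b$ is $\ell$-Lipschitz. Then the spectrum lies in $[-10\ell,1]$, for every target and every dimension (Theorem 3.3). For MALA with $L$-Lipschitz $\nabla U$ the lower bound is $-5hL$. No convexity and no bound on the acceptance probability are needed. Hence, for $hL\le1/30$, bounds for lazy MALA transfer to MALA itself (Corollary 3.5).
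3. MALA need not be positive, even for the target from which its proposal is built. For every $\beta>1$ there is a strongly convex potential on $\mathbb R$ with bounded second derivative for which the spectrum has an element below $-h^\beta$ for all sufficiently small $h$ (Theorem 3.7).

To our knowledge all three statements are new. The first is proved with targets that have deep holes, in which the chain behaves like a small matrix. The second starts from two ideas of [16], the decomposition into level sets and the passage to a larger space. Without reversibility an error term remains. We control it by the dyadic argument of Christ and Kiselev [7] and a variant of Borell's noise stability inequality [4]. The Gaussian auxiliary variable that we use is similar to those in [17]. The third result reduces to the sharp constant in Hardy's inequality.

## 2 The procedure

Let $K\subset\mathbb R^d$ be open and non-empty. A *proposal* is a measurable function $q\colon K\times K\to(0,\infty)$ with $\int_Kq(x,y)\,dy=1$ for all $x$. We write $Q$ for its Markov kernel and its Markov operator. A *target* is a non-negative integrable function $\rho$ on $K$ with positive integral. The real Hilbert space $L_2(\rho)$ has the inner product $\langle f,g\rangle_\rho=\int fg\rho\,dx$.

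Put $F(x,y)=\rho(x)q(x,y)$, $F^\top(x,y)=F(y,x)$ and $\alpha=1\wedge(F^\top/F)$. The Metropolis–Hastings operator is
$$
M_\rho f(x)=\int_K\bigl(\alpha(x,y)f(y)+(1-\alpha(x,y))f(x)\bigr)\,q(x,y)\,dy .
$$
Its quadratic form can be written in two ways:
$$
\langle M_\rho f,f\rangle_\rho=\iint F\,f(x)^2\,dx\,dy-\frac12\iint (F\wedge F^\top)\,(f(x)-f(y))^2\,dx\,dy, \tag{1}
$$
$$
\langle M_\rho f,f\rangle_\rho=\iint (F\wedge F^\top)\,f(x)f(y)\,dx\,dy+\iint (F-F^\top)_+\,f(x)^2\,dx\,dy. \tag{2}
$$

We write $M_\rho\ge-\delta$ if $\langle M_\rho f,f\rangle_\rho\ge-\delta\|f\|_\rho^2$ for all $f$, or equivalently if the spectrum lies in $[-\delta,1]$. It suffices to check this for bounded $f$. For such $f$ the right-hand side of (1) is a continuous function of $\rho\in L_1$. Hence a bound that holds for an $L_1$-dense set of targets holds for all targets.

The first two lemmas give necessary conditions for positivity.

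**Lemma 2.1.** *Let $q$ be continuous and suppose that $M_\rho\ge0$ for every target. Let $x_1,\dots,x_n\in K$, not necessarily distinct, let $r_1,\dots,r_n>0$, and put $F_{ij}=r_i\,q(x_i,x_j)$. If $F_{ij}\ge F_{ji}$ whenever $i<j$, then the matrix $(F_{ij}\wedge F_{ji})_{i,j}$ is positive semidefinite.*

*Proof.* Fix $c\in\mathbb R^n$ and $\theta>0$. For small $\delta>0$ choose pairwise disjoint balls $E_i\subset K$ of volume $\delta\theta^i$ whose centers tend to $x_i$ as $\delta\to0$. Let $E$ be their union. On $E_i$ put $\rho=r_i$ and $f=c_i\theta^{-i}$. Outside $E$ put $\rho(y)=Ne^{-|y|^2}$ and $f=0$.

The only part of (2) that depends on $N$ is the second integral over $E\times(K\setminus E)$. Since $q>0$, it tends to zero as $N\to\infty$, by dominated convergence. Hence (2) remains non-negative when both integrals are restricted to $E\times E$. Dividing by $\delta^2$ and letting $\delta\to0$, we obtain
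$$
0\le\sum_{i,j}(F_{ij}\wedge F_{ji})\,c_ic_j+\sum_{i<j}(F_{ij}-F_{ji})\,\theta^{j-i}c_i^2 .
$$
Now let $\theta\to0$. ∎

We apply this with each of three points taken twice. Define
$$
k(x,y)=\frac{q(x,y)\,q(y,x)}{q(x,x)\,q(y,y)},\qquad \Lambda(x,y)=\log\frac{q(x,y)}{q(y,x)} .
$$

**Lemma 2.2.** *Let $q$ be continuous and suppose that $M_\rho\ge0$ for every target. If $k(x_1,x_2)+k(x_2,x_3)>1$, then*
$$
\Lambda(x_1,x_2)+\Lambda(x_2,x_3)+\Lambda(x_3,x_1)=0 .
$$

*Proof.* Choose $r_1,r_2,r_3>0$ such that the numbers $F_{ij}=r_iq(x_i,x_j)$ satisfy $F_{12}=F_{21}$ and $F_{23}=F_{32}$. The assertion is then equivalent to $F_{13}=F_{31}$. Suppose that it fails. After exchanging $x_1$ and $x_3$ if necessary, there is $\lambda>1$ with $F_{31}>\lambda F_{13}$.

For $i\in\{1,2,3\}$ and $a\in\{0,1\}$, let $(i,a)$ stand for the point $x_i$ with weight $\lambda^ar_i$. Order these six pairs as
$$
(2,1),\ (3,1),\ (3,0),\ (1,1),\ (1,0),\ (2,0).
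$$
If $(i,a)$ precedes $(j,a')$, then $\lambda^aF_{ij}\ge\lambda^{a'}F_{ji}$. Indeed, either $(i,j)=(3,1)$, or $F_{ij}=F_{ji}$ and $a\ge a'$. So Lemma 2.1 applies.

Testing the resulting $6\times6$ matrix on vectors of the form $c_{(i,a)}=(-1)^av_i$ shows that
$$
N_{ij}=\sum_{a,a'\in\{0,1\}}(-1)^{a+a'}\bigl(\lambda^aF_{ij}\wedge\lambda^{a'}F_{ji}\bigr)
$$
is a positive semidefinite $3\times3$ matrix. If $F_{ij}=F_{ji}$, then $N_{ij}=(\lambda-1)F_{ij}$. For $(i,j)=(1,3)$ the minimum equals $\lambda^aF_{13}$ for both values of $a'$, so $N_{13}=0$. Therefore
$$
0\le\det N=(\lambda-1)^3F_{11}F_{22}F_{33}\,\bigl(1-k(x_1,x_2)-k(x_2,x_3)\bigr),
$$
a contradiction. ∎

The third lemma goes in the other direction. It shows that a proposal which is close to an independent one, in a weak sense, gives an almost positive chain for every target. We use the same letter for a density and its measure, and we write $\Phi$ for the standard normal distribution function.

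**Lemma 2.3.** *Let $\nu$ be a strictly positive probability density on $K$, and let $\eta\ge0$. Suppose that the signed measure $R(dx,dy)=\nu(x)\bigl(q(x,y)-\nu(y)\bigr)\,dx\,dy$ satisfies*
$$
|R(A\times B)|\le\eta\,\bigl(\nu(A)\nu(B)\bigr)^{3/4}\qquad\text{for all measurable }A,B\subset K. \tag{3}
$$
*Then $M_\rho\ge-5.7\,\eta$ for every target $\rho$.*

*Proof.* Write $\rho=w\nu$. By density we may assume that $w$ is a non-negative simple function plus a positive multiple of $\Phi(x^{(1)})$, where $x^{(1)}$ is the first coordinate. Then $w$ is bounded, and each set $\{w=c\}$ is a null set. Put
$$
\Gamma=\{(x,y): w(x)<w(y)\},\qquad W(x,y)=w(x)\wedge w(y),
$$
and let $f$ be bounded.

*Step 1: removing the minimum from (1).* Define
$$
\psi(x,y)=\begin{cases} f(x)^2-\bigl(|f(x)|-|f(y)|\bigr)_+^2, & f(x)f(y)\ge0,\\[2pt] 2f(x)f(y)\,\mathbf 1_\Gamma(x,y), & f(x)f(y)<0,\end{cases}
$$
and $D(x,y)=f(x)^2-\psi(x,y)$. Then $D\ge0$, and almost everywhere
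$$
\psi(x,y)+\psi(y,x)=2f(x)f(y),\qquad D(x,y)+D(y,x)=(f(x)-f(y))^2 .
$$
Hence the term subtracted in (1) equals $\iint(F\wedge F^\top)D\le\iint FD$. Moreover, $\psi\ge0$ outside $\Gamma$ and $W=w(x)$ on $\Gamma$. It follows that
$$
\langle M_\rho f,f\rangle_\rho\ \ge\ \iint F\psi\,dx\,dy\ \ge\ \iint W\psi\,\nu(x)q(x,y)\,dx\,dy .
$$
By symmetry,
$$
\iint W\psi\,d\nu\,d\nu=\iint W f(x)f(y)\,d\nu\,d\nu=\int_0^\infty\Bigl(\int_{\{w>t\}}f\,d\nu\Bigr)^2dt\ \ge\ 0 .
$$
Thus
$$
\langle M_\rho f,f\rangle_\rho\ge\int W\psi\,dR. \tag{4}
$$

*Step 2: restricting $R$ to $\Gamma$.* We claim that
$$
|R(\Gamma\cap(A\times B))|\le\tau\eta\,\bigl(\nu(A)\nu(B)\bigr)^{3/4},\qquad \tau=\frac{2^{-1/4}}{\sqrt2-1}<2.031. \tag{5}
$$
We may assume $\nu(A)>0$. Put $u(x)=\nu(A\cap\{w\le w(x)\})/\nu(A)$. This is a non-decreasing function of $w(x)$, and it is uniformly distributed on $[0,1]$ under $\nu(\,\cdot\mid A)$. Within $A\times B$, the set $\Gamma$ therefore agrees with $\{u(x)<u(y)\}$ up to a null set.

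The triangle $\{0\le s<s'\le1\}$ is a disjoint union of squares $I\times I'$, where $I$ and $I'$ are the left and right halves of a dyadic interval. For each $n\ge1$ there are $2^{n-1}$ such squares of side $2^{-n}$, and their intervals $I'$ are disjoint. By (3) and Hölder's inequality, their total contribution is at most
$$
\eta\,(2^{-n}\nu(A))^{3/4}\sum_{I'}\nu(B\cap\{u\in I'\})^{3/4}\le\eta\,2^{-3n/4}\,2^{(n-1)/4}\bigl(\nu(A)\nu(B)\bigr)^{3/4}.
$$
Summation over $n$ proves (5).

*Step 3: level sets.* For $t,s>0$ let $A_s=\{w>t,\ f>s\}$ and $B_s=\{w>t,\ f<-s\}$, where we suppress $t$ in the notation. For $a,b>0$, the number $a^2-(a-b)_+^2$ is twice the area of $\{(s,s')\in(0,a)\times(0,b):s'<s\}$. Consequently,
$$
W\psi=2\iiint_{(0,\infty)^3}\Bigl[\mathbf 1_{\{s'<s\}}\bigl(\mathbf 1_{A_s\times A_{s'}}+\mathbf 1_{B_s\times B_{s'}}\bigr)-\mathbf 1_\Gamma\bigl(\mathbf 1_{A_s\times B_{s'}}+\mathbf 1_{B_s\times A_{s'}}\bigr)\Bigr]ds\,ds'\,dt .
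$$
Put $a_t=\int_0^\infty\nu(A_s)^{3/4}ds$ and $b_t=\int_0^\infty\nu(B_s)^{3/4}ds$. By (3) and (5),
$$
\Bigl|\int W\psi\,dR\Bigr|\le\eta\int_0^\infty(a_t^2+b_t^2+4\tau a_tb_t)\,dt\le(1+2\tau)\,\eta\int_0^\infty(a_t^2+b_t^2)\,dt .
$$

If $g\ge0$ has decreasing rearrangement $g^*$ with respect to $\nu$, then the Cauchy–Schwarz inequality gives
$$
\int_0^\infty\nu(g>s)^{3/4}ds=\frac34\int_0^1g^*(v)\,v^{-1/4}dv\le\Bigl(\frac98\int g^2d\nu\Bigr)^{1/2}.
$$
Hence $a_t^2+b_t^2\le\frac98\int_{\{w>t\}}f^2d\nu$. The integral of the right-hand side over $t$ is $\frac98\|f\|_\rho^2$. Since $\frac98(1+2\tau)<5.7$, the lemma follows from (4). ∎

## 3 Applications

We apply the lemmas first to general continuous proposals, then to Gaussian proposals, and finally to MALA.

### 3.1 Continuous proposals

**Theorem 3.1.** *Let $K\subset\mathbb R^d$ be open and connected, and let $q\colon K\times K\to(0,\infty)$ be a continuous proposal. The following are equivalent.*

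1. *$M_\rho$ is positive for every smooth, strictly positive target $\rho$.*
2. *$M_\rho$ is positive for every target $\rho$.*
3. *There is a continuous function $m\colon K\to(0,\infty)$, not necessarily integrable, such that $m(x)q(x,y)$ is symmetric and $Q$ is positive on $L_2(m)$.*

*Proof.* Statements 1 and 2 are equivalent by density.

Assume 2, and fix $y,o\in K$. Let $x\in K$. Since $k$ is continuous and strictly positive, and $k(x,x)=1$, every $x'$ close to $x$ satisfies
$$
k(x',x)+k(x,y)>1\qquad\text{and}\qquad k(x',x)+k(x,o)>1 .
$$
Lemma 2.2 gives
$$
\Lambda(x',y)-\Lambda(x,y)=\Lambda(x',x)=\Lambda(x',o)-\Lambda(x,o).
$$
So $\Lambda(\cdot,y)-\Lambda(\cdot,o)$ is locally constant, and hence constant on $K$. Evaluating it at $y$, we find $\Lambda(x,y)=\Lambda(x,o)-\Lambda(y,o)$. This says that $m(x)q(x,y)$ is symmetric for $m=e^{-\Lambda(\cdot,o)}$.

By Lemma 2.1 with $r_i=m(x_i)$, all matrices $(m(x_i)q(x_i,x_j))_{i,j}$ are positive semidefinite. Passing to the limit in Riemann sums, we get $\langle Qf,f\rangle_m\ge0$ for continuous $f$ with compact support. These functions are dense in $L_2(m)$, where $Q$ is a contraction. This proves 3.

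That 3 implies 2 is the result of [16], with $m$ in place of the uniform distribution. We recall the argument. Let $w=\rho/m$, let $f\in L_2(\rho)$, and put $f_t=f\mathbf 1_{\{w>t\}}$, which belongs to $L_2(m)$ for $t>0$. Since $F\wedge F^\top=(w(x)\wedge w(y))\,m(x)q(x,y)$, formula (2) gives
$$
\langle M_\rho f,f\rangle_\rho\ge\int_0^\infty\langle Qf_t,f_t\rangle_m\,dt\ge0. \qquad ∎
$$

**Remark 3.2.** The theorem fails if continuity or connectedness is dropped. Let $K_1,K_2,K_3$ be disjoint intervals of length one, and let $q=p_{ij}$ on $K_i\times K_j$, where
$$
p_{ii}=\tfrac12,\qquad p_{i,i+1}=\tfrac13,\qquad p_{i,i-1}=\tfrac16 ,
$$
with indices modulo $3$. This proposal is not reversible. For bounded $f$ put $c_i(t)=\int_{K_i\cap\{\rho>t\}}f\,dx$. By (2) and the inequality $ab\ge-(a^2+b^2)/2$,
$$
\langle M_\rho f,f\rangle_\rho\ge\sum_{i,j}\int_0^\infty c_i(t/p_{ij})\,c_j(t/p_{ji})\,dt\ge\sum_i\Bigl(p_{ii}-\sum_{j\ne i}p_{ij}\Bigr)\int_0^\infty c_i(t)^2\,dt=0 .
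$$
Separated intervals give a continuous example on a disconnected set. Adjacent intervals give a discontinuous example on a connected set.

### 3.2 Gaussian proposals

From now on $K=\mathbb R^d$ and $Q(x,\cdot)=N(T(x),\sigma^2I)$, where $\sigma>0$ and $T\colon\mathbb R^d\to\mathbb R^d$ is continuous.

**Theorem 3.3.**

1. *$M_\rho$ is positive for every target if and only if $T(x)=Sx+b$, with a symmetric positive semidefinite matrix $S$ and a constant vector $b$.*
2. *Suppose that $T(x)=Sx+b(x)$, where $S$ is symmetric, $S\ge aI$ for some $a\ge0$, and $b$ is $\ell$-Lipschitz. Then, for every target $\rho$,*
$$
M_\rho\ge-\frac{10\,\ell}{1+a}.
$$

The constant $10$ cannot be replaced by a number smaller than $1$. To see this, take $T(x)=-\ell x$ with $0<\ell<1$, and let $\rho$ be the stationary density of $Q$. Then $M_\rho=Q$, and linear functions are eigenfunctions with eigenvalue $-\ell$.

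We first verify (3) when $T$ is a strong contraction. We use three classical facts, in which $Z$ denotes a standard normal variable.

* By the Neyman–Pearson lemma, $z\mapsto\Phi^{-1}(N(z,I)(B))$ is $1$-Lipschitz whenever neither $B$ nor its complement is a null set.
* By the Gaussian isoperimetric inequality [3], a real $\kappa$-Lipschitz function of a standard normal vector has the same law as $g(Z)$, for some non-decreasing $\kappa$-Lipschitz function $g$.
* By Plackett's identity [13], if $(Z_1,Z_2)$ is standard bivariate normal with correlation $r$ and density $\varphi_r$, then $\frac{d}{dr}\mathbb P(Z_1>s,Z_2>t)=\varphi_r(s,t)$.

**Lemma 3.4.** *Let $\sigma=1$ and let $T$ be $\varepsilon$-Lipschitz with $\varepsilon\le1/10$. Then $Q$ has a strictly positive stationary probability density $\nu$, and (3) holds with $\eta=7\varepsilon/4$.*

*Proof.* Let $X_0=0$ and $X_n=T(X_{n-1})+\xi_n$, with independent standard normal vectors $\xi_n$. The kernel $Q$ is a strict contraction for the Wasserstein distance $W_1$, so the law of $X_n$ converges weakly to a stationary law $\nu$. As a mixture of normal distributions, $\nu$ has a strictly positive density. Let $X$ have law $\nu$.

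If $\nu(A)$ or $\nu(B)$ belongs to $\{0,1\}$, then $R(A\times B)=0$. Otherwise define $s,t\in\mathbb R$ by $\nu(A)=\Phi(-s)$ and $\nu(B)=\Phi(-t)$.

The function $u(x)=\Phi^{-1}(Q(x,B))$ is $\varepsilon$-Lipschitz. Also, $X_n$ is a Lipschitz function of $(\xi_1,\dots,\xi_n)$ with constant at most $(\sum_{j\ge0}\varepsilon^{2j})^{1/2}$. So $u(X_n)$ has the law of $g_n(Z)$, where $g_n$ is non-decreasing and $\kappa$-Lipschitz with $\kappa=\varepsilon/\sqrt{1-\varepsilon^2}$. The medians $g_n(0)$ are bounded by tightness. By the Arzelà–Ascoli theorem, $u(X)$ therefore has the law of $g(Z)$, for a function $g$ with the same two properties.

Let $g_*(z)=(\varepsilon z-t)/\sqrt{1-\varepsilon^2}$. By stationarity and direct calculation, respectively,
$$
\mathbb E\,\Phi(g(Z))=\nu(B)=\mathbb E\,\Phi(g_*(Z)).
$$
Since $g_*-g$ is non-decreasing, $\Phi(g_*)-\Phi(g)$ changes sign at most once, from negative to positive. It has mean zero, so its integral over $\{Z>s\}$ is non-negative.

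Among events of given probability, an upper level set of $u(X)$ maximizes the integral of $\Phi(u(X))$. Hence
$$
\int_AQ(x,B)\,d\nu(x)\le\mathbb E\bigl[\mathbf 1_{\{Z>s\}}\Phi(g(Z))\bigr]\le\mathbb E\bigl[\mathbf 1_{\{Z>s\}}\Phi(g_*(Z))\bigr].
$$
The last expression is $\mathbb P(Z_1>s,Z_2>t)$ for correlation $\varepsilon$. Thus $R(A\times B)\le\int_0^\varepsilon\varphi_r(s,t)\,dr$. The same argument for the complement of $B$ gives $-R(A\times B)\le\int_0^\varepsilon\varphi_r(s,-t)\,dr$.

For $0\le r\le1/10$,
$$
\varphi_r(s,\pm t)\le\frac1{2\pi\sqrt{1-r^2}}\exp\Bigl(-\frac{s^2+t^2}{2(1+r)}\Bigr)\le\frac{e^{-9(s^2+t^2)/20}}{2\pi\sqrt{0.99}} .
$$
On the other hand, $(s+v)^2\le\frac65s^2+6v^2$ implies
$$
\Phi(-s)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(s+v)^2/2}dv\ge\frac{e^{-3s^2/5}}{\sqrt{24}} ,
$$
and similarly for $t$. So $e^{-9(s^2+t^2)/20}\le24^{3/4}(\nu(A)\nu(B))^{3/4}$. It remains to note that $24^{3/4}/(2\pi\sqrt{0.99})<7/4$. ∎

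*Proof of Theorem 3.3.* An invertible linear change of coordinates replaces $M_\rho$ by a unitarily equivalent operator, and dilations do not change $S$ or $\ell$. So we may assume $\sigma=1$.

We begin with statement 2. Put $\varepsilon=\ell/(1+a)$. Since $M_\rho\ge-1$, we may assume $\varepsilon\le1/10$. For $z\in\mathbb R^d$ let
$$
\zeta_z(x,y)=(2\pi)^{-d/2}\exp\Bigl(-\tfrac12\bigl|z-S^{1/2}(x+y)\bigr|^2\Bigr).
$$
This function is symmetric in $(x,y)$ and has integral one in $z$. In the product $q\,\zeta_z$ the terms $\langle Sx,y\rangle$ cancel. As a function of $y$, the product is thus proportional to
$$
\exp\Bigl(-\tfrac12\langle y,(I+S)y\rangle+\langle y,\,b(x)+S^{1/2}z\rangle\Bigr).
$$
With $C=(I+S)^{-1}$ we therefore have
$$
F(x,y)\,\zeta_z(x,y)=\rho_z(x)\,q_z(x,y),
$$
where $\rho_z(x)=\int F\zeta_z\,dy$ is a target and $q_z(x,\cdot)$ is the density of $N\bigl(C(b(x)+S^{1/2}z),\,C\bigr)$.

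Let $M^{(z)}$ be the Metropolis–Hastings operator for $\rho_z$ and $q_z$. By (1) and the symmetry of $\zeta_z$, every bounded $f$ satisfies
$$
\langle M_\rho f,f\rangle_\rho=\int\langle M^{(z)}f,f\rangle_{\rho_z}\,dz,\qquad \|f\|_\rho^2=\int\|f\|_{\rho_z}^2\,dz .
$$
In the coordinates $\tilde x=C^{-1/2}x$, the proposal $q_z$ has covariance $I$ and mean $C^{1/2}\bigl(b(C^{1/2}\tilde x)+S^{1/2}z\bigr)$. This mean has Lipschitz constant at most $\ell\|C\|\le\varepsilon$. Lemmas 3.4 and 2.3 give
$$
M^{(z)}\ge-5.7\cdot\tfrac74\,\varepsilon\ge-10\,\varepsilon .
$$
Integration over $z$ proves statement 2.

The case $\ell=0$ gives the sufficiency in statement 1. Conversely, suppose that $M_\rho\ge0$ for every target. By Theorem 3.1 we have $\Lambda(x,y)+\Lambda(y,0)+\Lambda(0,x)=0$, which reads
$$
\langle T(x)-T(0),y\rangle=\langle T(y)-T(0),x\rangle .
$$
So $T(x)-T(0)=Sx$ with a symmetric matrix $S$, and then $k(x,y)=e^{-\langle S(x-y),x-y\rangle}$. Lemma 2.1 with two points and $r_i=m(x_i)$ shows that $k\le1$. Thus $S\ge0$. ∎

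### 3.3 Langevin algorithm

Let $U\colon\mathbb R^d\to\mathbb R$ be continuously differentiable, let $\rho=e^{-U}$ be integrable, and let $\pi$ be the corresponding probability measure. We write $M_h$ for the operator of MALA, which is the case $T(x)=x-h\nabla U(x)$ and $\sigma^2=2h$.

**Corollary 3.5.** *If $\nabla U$ is $L$-Lipschitz, then $M_h\ge-5hL$. If moreover $hL\le1/30$, then*
$$
\|M_h^nf\|_\pi\le\Bigl\|\Bigl(\frac{I+M_h}{2}\Bigr)^{2n}f\Bigr\|_\pi\qquad\text{for all } f\in L_2(\pi),\ n\in\mathbb N. \tag{6}
$$
*Both statements also hold for an average of MALA operators with step sizes in $(0,h]$.*

*Proof.* Apply Theorem 3.3 with $S=I$, $a=1$ and $\ell=hL$. The lower bound is preserved under averaging. Inequality (6) follows from the spectral theorem, because $4|\lambda|\le(1+\lambda)^2$ for $-1/6\le\lambda\le1$. ∎

Let $\mu$ be an initial distribution with density in $L_2(\pi)$, and take $f=d\mu/d\pi-1$. Then (6) says that the $\chi^2$-distance to $\pi$ after $n$ steps of MALA is at most that after $2n$ lazy steps.

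Bounds in total variation from a warm start transfer as well. Suppose that $d\mu/d\pi\le\omega$ and that the lazy chain is at distance $\delta$ from $\pi$ after $2n$ steps. The square of the right-hand side of (6) is then at most $2\omega\delta$, so MALA is at distance at most $\sqrt{\omega\delta/2}$ after $n$ steps. The step sizes in [14, 18] are of order at most $(L\sqrt d)^{-1}$, so the condition $hL\le1/30$ is no restriction there in large dimension.

It remains to decide whether $M_h$ is in fact positive for small $h$. Theorem 3.3 does not settle this, because MALA ties the target to the proposal. For $2<p\le4$ define
$$
\Delta_p(x,y)=\frac{p-2}2\bigl(|x|^p-|y|^p\bigr)-\frac p2\,xy\,\bigl(|x|^{p-2}-|y|^{p-2}\bigr),\qquad x,y\in\mathbb R .
$$
If $|y|\le|x|$, then $\Delta_p(x,y)\ge\Delta_p(|x|,|y|)\ge0$. Indeed, $\Delta_p(|x|,|y|)$ is the error of the trapezoidal rule for the convex function $pv^{p-1}$ on $[|y|,|x|]$. By antisymmetry, $\Delta_p(x,y)\le0$ if $|y|\ge|x|$. Put
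$$
J(g)=\iint_{|t|<|s|}\Delta_p(s,t)\,g(s)\bigl(g(s)-g(t)\bigr)\,ds\,dt .
$$

**Lemma 3.6.** *For $2<p\le4$ and $n\in\mathbb N$ there is $g\in C_c^\infty(-1,1)$ such that $J(g)<0$ and $\int s^jg(s)\,ds=0$ for $0\le j<n$.*

*Proof.* Let $W\in C_c^\infty(-\infty,0)$ and $V(s)=s^{1-p/2}W(\log s)$ for $s>0$. Let $g$ be the odd function with $g(s)=V'(s)/s$ for $s>0$.

Only the first term of $\Delta_p$ contributes to the integral against $g(s)^2$, which gives
$$
\iint_{|t|<|s|}\Delta_p\,g(s)^2=\frac{2p(p-2)}{p+1}\int_0^\infty s^{p-1}V'(s)^2\,ds .
$$
Only the second term contributes to the integral against $g(s)g(t)$. Writing $s^{p-2}-t^{p-2}=(p-2)\int_t^sv^{p-3}dv$, we get
$$
\iint_{|t|<|s|}\Delta_p\,g(s)g(t)=-2p\iint_{0<t<s}(s^{p-2}-t^{p-2})V'(s)V'(t)=2p(p-2)\int_0^\infty v^{p-3}V(v)^2\,dv .
$$
These are the two sides of Hardy's inequality. In terms of $W$,
$$
J(g)=\frac{2p(p-2)}{p+1}\int_{\mathbb R}\Bigl(W'(v)^2-\frac{p(8-p)}4\,W(v)^2\Bigr)dv .
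$$

The even moments of $g$ vanish. The odd ones are
$$
\int s^{2j+1}g(s)\,ds=-4j\int e^{\mu_jv}W(v)\,dv,\qquad\mu_j=2j+1-\frac p2 ,
$$
and $\mu_j\ge1$ for $j\ge1$. Fix a non-zero $W_0\in C_c^\infty(-\infty,0)$ and take
$$
W(v)=\prod_{j=1}^n\Bigl(1+\frac1{\mu_j}\frac d{dv}\Bigr)\,W_0(v/N).
$$
Integration by parts shows that the required moments vanish. As $N\to\infty$ we have $\int W^2\sim N\int W_0^2$ and $\int W'^2=O(1/N)$. So $J(g)<0$ for large $N$. ∎

**Theorem 3.7.** *Let $d=1$, and suppose that $U(x)=ax^2+c|x|^p$ in a neighborhood of $0$, where $c>0$. Assume that either $2<p<4$ and $a\ge0$, or $p=4$ and $a=0$. Then for every $\beta>p/2$ there is $h_0>0$ such that*
$$
\inf\operatorname{spec}(M_h)<-h^\beta\qquad\text{for all }0<h<h_0 .
$$

*Proof.* Let $\gamma=1$ if $p<4$, and $\gamma=3$ if $p=4$. Then $U'(x)=O(|x|^\gamma)$ near $0$, and $p/2<1+\gamma$. Choose $\theta>0$ and then $n\in\mathbb N$ such that
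$$
\beta_0:=\frac p2+(p+1)\theta<\min\{\beta,\,1+\gamma\},\qquad n\theta>\beta_0 .
$$
Let $g$ be as in Lemma 3.6. Put $\delta=h^{1/2+\theta}$ and $f(x)=g(x/\delta)$. All limits below are for $h\to0$, and the implied constants may depend on $U$, $n$ and $g$. First, $\|f\|_\rho^2\sim\delta\int g^2$.

Let $\chi(v)=(1-e^{-v})_+$ and $\Delta=\log(F/F^\top)$. Then $1-\alpha=\chi(\Delta)$, and hence
$$
\langle M_hf,f\rangle_\rho=\langle Qf,f\rangle_\rho+\iint F\,\chi(\Delta)\,f(x)\bigl(f(x)-f(y)\bigr)\,dx\,dy. \tag{7}
$$

We have $|\partial_y^nq(x,y)|=O(h^{-(n+1)/2})$, uniformly in $x$ and $y$. Taylor's formula in $y$ and the vanishing moments give $Qf=O((\delta/\sqrt h)^{n+1})$ uniformly. The first term in (7) is therefore $O(\delta h^{n\theta})$.

For the second term, a direct calculation gives
$$
\Delta(x,y)=U(y)-U(x)-\frac{U'(x)+U'(y)}2\,(y-x)+\frac h4\bigl(U'(y)^2-U'(x)^2\bigr).
$$
The quadratic part of $U$ cancels in the first three terms. For $x,y$ in a fixed neighborhood of $0$ we thus have
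$$
\Delta(x,y)=c\,\Delta_p(x,y)+O\bigl(h(|x|^{2\gamma}+|y|^{2\gamma})\bigr).
$$
Only $|x|\le\delta$ contributes to (7). For such $x$, the proposal has mean $O(\delta)$ and variance $2h$. Its absolute moment of order $2\gamma$ is $O(h^\gamma)$, and it leaves the neighborhood with probability exponentially small in $1/h$. Since $\chi$ is bounded and $1$-Lipschitz, replacing $\chi(\Delta)$ by $\chi(c\Delta_p)$ in (7) causes an error $O(\delta h^{1+\gamma})$.

After this replacement the integrand vanishes unless $|y|<|x|\le\delta$. On this set $\Delta_p\ge0$, and uniformly
$$
F=(4\pi h)^{-1/2}(1+o(1)),\qquad \chi(c\Delta_p)=c\,\Delta_p\,(1+o(1)).
$$
The function $\Delta_p$ is homogeneous of degree $p$, and $h^{-1/2}\delta^{p+2}=\delta h^{\beta_0}$. Both error terms above are $o(\delta h^{\beta_0})$. Therefore
$$
\frac{\langle M_hf,f\rangle_\rho}{\|f\|_\rho^2}=\Bigl(\frac{c\,J(g)}{\sqrt{4\pi}\,\int g^2}+o(1)\Bigr)h^{\beta_0}.
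$$
Since $J(g)<0$ and $\beta_0<\beta$, the assertion follows. ∎

For example, MALA for the density $e^{-x^4}$ is not positive at any sufficiently small step size. For well-conditioned examples, let $L>1$ and $2<p<4$, and define $U$ by
$$
U(0)=U'(0)=0,\qquad U''(x)=\min\{1+|x|^{p-2},\,L\}.
$$
Then $1\le U''\le L$, and Theorem 3.7 applies. Together with Corollary 3.5 it gives, for every $\beta>p/2$ and all sufficiently small $h$,
$$
-5hL\le\inf\operatorname{spec}(M_h)<-h^\beta .
$$
Since $p/2$ can be arbitrarily close to one, the factor $hL$ in Corollary 3.5 cannot be replaced by a constant times a higher power of $hL$. This remains true for strongly log-concave targets on the line whose condition number is arbitrarily close to one. We do not know whether a logarithmic improvement is possible.
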